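# Piecewise Linear vs. Global Parabolic Relaxations in Branch-and-Bound: A Determinant Law and Sharp Tolerance Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments by Göß indicate that global parabolic (PARA) relaxations of mixed-integer nonlinear programs overtake piecewise linear (PWL) ones at tight tolerances, above all for (co)sine constraints. We compare the two techniques by the size of their smallest branch-and-bound trees.

First, we prove a lower bound that is independent of the PWL formulation, its breakpoints and its number of binary variables. Suppose that each branching step or cut concerns one constraint. At a nondegenerate optimum, closing a small gap then takes at least $\sqrt{\det H_+/\det H}$ leaves. Here $H$ is the reduced Hessian of the Lagrangian and $H_+$ is the sum of its convex terms. For a class of objectives with a convex quadratic part, we determine the tree size under general disjunctions almost exactly. We obtain an open family of cosine problems on which PARA with semidefinite node bounds needs one node, while every PWL formulation with the same node bounds needs exponentially many.

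Second, we determine how much either technique can gain under interval branching as the tolerance $\varepsilon$ decreases. For $s$ trigonometric constraints on full periods and $r$ exponential or logarithmic ones, and with a margin of $\varepsilon$, the largest gain of PARA has order $\varepsilon^{-s/4-r/6}$. That of PWL has order $\varepsilon^{-s/6}$.

*Keywords:* mixed-integer nonlinear programming, relaxations, branch-and-bound, cluster problem.

## 1. Introduction

A factorable mixed-integer nonlinear program (MINLP) can be written with linear constraints, quadratic constraints and univariate nonlinear functions. The univariate functions are commonly replaced by piecewise linear (PWL) underestimators. Many mixed-integer formulations exist for this purpose [19], with linearly or logarithmically many binary variables [20].

Göß, Burlacu and Martin [12] proposed to use instead a maximum of parabolas, each of which underestimates the function on its whole domain (PARA). Göß [11] compared the techniques computationally. PWL was faster at coarse tolerances and PARA at tight ones, most clearly on trigonometric instances. He explains this by the growing number of binary variables in PWL. This leaves open whether a better formulation, adaptive breakpoints or better branching would remove the difference, and how large the difference can be.

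To our knowledge, existing theory does not answer these questions. Results on the number of pieces [9] or of integer variables [15] concern the model, not the search tree. Exponential lower bounds for trees with general disjunctions are known for specific combinatorial families [6, 7, 10].

The closest work is on the cluster problem [8, 14, 16, 21]. It estimates the number of boxes of a prescribed size around a minimizer by comparing volumes, and the Hessian determinant already appears there [16]. These estimates rest on an assumed convergence order, and they are not lower bounds over all formulations and trees. Instance-dependent integral bounds are also known in black-box Lipschitz optimization [3].

We prove a lower bound for each instance whose optimum is nondegenerate in the sense of Section 3.2. It holds for every PWL formulation, provided that branching and cutting treat one constraint at a time (Theorem 3). Theorem 4 admits general disjunctions, for objectives whose convex quadratic part dominates the Hessian at an interior optimum, and gives nearly matching upper and lower bounds. PARA is not subject to these lower bounds, because its squares are shared with the rest of the model. The result is an exponential separation (Corollary 5).

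We then determine the largest factor by which one technique can shrink the tree of the other under interval branching (Theorems 8 and 9). Up to constants and a margin of $\varepsilon$, each constraint contributes the following factor.

| constraint function | largest gain of PARA | largest gain of PWL |
|---|---|---|
| $\pm\sin,\ \pm\cos$ on a full period | $\varepsilon^{-1/4}$ | $\varepsilon^{-1/6}$ |
| $\pm\exp,\ \pm\ln$ | $\varepsilon^{-1/6}$ | $1$ |

The gain of PARA is the same against the incremental and the logarithmic formulation, so it does not come from the number of binary variables. All results concern smallest trees. They do not establish what causes the run times of a particular solver.

Section 2 fixes the models, Section 3 contains the lower bounds, and Section 4 compares the techniques. We conclude in Section 5. Two longer proofs are given in Appendix A.

## 2. Preliminaries

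### 2.1. Notation

We write $[m]=\{1,\dots,m\}$ and $\|x\|_Q^2=x^\top Qx$. The secant of $f$ over an interval $I$ is $\operatorname{sec}_If$. For a function $G$ on a set $S$, its convex envelope on $\operatorname{conv}S$ is
$$\operatorname{env}_SG(x)=\inf\Big\{\sum_k\mu_kG(x_k):\ x=\sum_k\mu_kx_k\text{ is a convex combination of points of }S\Big\}.$$
Unspecified positive constants are denoted by $C$ and may change from line to line.

### 2.2. Mathematical Problem

As in [11], we consider
$$c^\star=\min\{c(x,y):\ f_j(x_{i_j})\le y_j\ \ (j\in[m]),\ \ (x,y)\in\Omega\}.\tag{P}$$
The compact set $\Omega$ is given by linear and quadratic constraints and by integrality of some $x_i$. The objective is at most quadratic. By copying variables, we assume that only $x$ occurs in quadratic terms. Each $f_j$ is $C^2$ on a compact interval $\mathcal D_j$ containing the range of $x_{i_j}$, and $M>0$ bounds all $|f_j''|$.

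We say that (P) is in *objective form* if $c=q(x)+\sum_jy_j$ and $\Omega=\Omega_0\times Y$, with a polytope $\Omega_0$ and a box $Y\supseteq\prod_jf_j(\mathcal D_j)$. The problem is then to minimize $F(x)=q(x)+\sum_jf_j(x_{i_j})$ over $\Omega_0$.

A solver replaces $xx^\top$ by a matrix variable $X$. Every quadratic function $p$ thereby becomes an affine function $\hat p$. For each box $B=[l,u]$ of $x$-values, the solver uses a compact convex set $R(B)$ with the following properties.

- **(R1)** It contains $(x,xx^\top,y)$ whenever $(x,y)\in\Omega$ and $x\in B$.
- **(R2)** If $B'\subseteq B$, then $R(B')\subseteq R(B)$.
- **(R3)** Its points satisfy the linear constraints of $\Omega$ and $0\le X_{ii}-x_i^2\le(x_i-l_i)(u_i-x_i)$.

McCormick inequalities and the constraint $X\succeq xx^\top$ may be included. Both techniques always use the same $R$.

### 2.3. Piecewise Linear Model

A *PWL formulation* replaces constraint $j$ by a convex set in $x_{i_j}$, $y_j$ and auxiliary variables, some of them integer. These variables form *block* $j$. For the lower bounds we require only that every feasible point of (P) extends to a feasible point of the formulation. Thus the breakpoints may be arbitrarily fine and adapted to the instance.

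For the upper bounds we use the *uniform PWL relaxation*. Halve $\mathcal D_j$ repeatedly until the mesh width $h$ satisfies $Mh^2\le\varepsilon$. Interpolate $f_j$ and subtract $Mh^2/8$. The result lies between $f_j-Mh^2/4$ and $f_j$.

In the incremental formulation, a binary variable splits the current range of pieces at a breakpoint. In the logarithmic formulation with the reflected Gray code, the next bit halves that range. Both formulations are locally ideal, so a node bounds $y_j$ by the convex envelope over its current range [19, 20].

### 2.4. Global Parabolic Model

A *PARA relaxation* imposes $\hat p\le y_j$ for finitely many polynomials $p$ of degree at most two with $p\le f_j$ on $\mathcal D_j$.

The *uniform PARA relaxation* uses $\beta_j=\min_{\mathcal D_j}f_j''$ and the parabolas
$$f_j(\tau)+f_j'(\tau)(t-\tau)+\tfrac12\beta_j(t-\tau)^2,$$
where $\tau$ ranges over the mesh above. Such parabolas go back to [5] and are related to $\alpha$BB [1]. They correspond to the tangents of the convex function $f_j(t)-\beta_jt^2/2$, whose second derivative is at most $2M$. With $i=i_j$, the lifted constraints therefore imply
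$$y_j\ \ge\ f_j(x_i)-\tfrac14\varepsilon+\tfrac12\beta_j\,(X_{ii}-x_i^2).\tag{1}$$

### 2.5. Branch-and-Bound Trees

A branching step creates finitely many children by adding convex constraints, without losing a feasible point of the node. A step with one child adds cuts. The relaxation of a node consists of $R(B)$ and all convex constraints present at the node. Here $B$ is a box containing the $x$-part of each point of $\Omega$ that extends to a solution of these convex constraints.

A tree *proves* $v$ if $\hat c>v$ on the relaxation of every leaf. Its *gap* is $\gamma=c^\star-v$. Bound tightening with an objective cutoff counts as a branching step with one pruned child.

We distinguish three classes.

- A *box tree* splits the range of one $x_i$ into two intervals at each step. It does so spatially, by integrality, or through a binary variable as in Section 2.3.
- In a *termwise tree*, each step adds arbitrary convex constraints on one block or on one integer variable $x_i$.
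- In a *free tree*, a step may involve all variables except $X$. This includes general disjunctions and all valid cuts in these variables.

Branching on the integer variables of any PWL formulation gives a termwise tree.

## 3. A Determinant Law for PWL Relaxations

### 3.1. The Weight of a Leaf

We bound the integral of $e^{-(F-v)/T}$ over the points that can reach one leaf. The idea is that of Shannon's lower bound in rate-distortion theory [18].

We use the Brascamp–Lieb–Luttinger inequality [4]. For nonnegative integrable functions $h_k$ on $\mathbb R$ with symmetric decreasing rearrangements $h_k^*$, and nonzero vectors $b_k$, it states that
$$\int_{\mathbb R^d}\prod_kh_k(b_k^\top\xi)\,d\xi\le\int_{\mathbb R^d}\prod_kh_k^*(b_k^\top\xi)\,d\xi .$$

Let $U\subset\mathbb R^d$ be compact and convex, and let
$$F(\xi)=q(\xi)+G(\xi)+\sum_j\varphi_j(a_j^\top\xi).$$
Here $q$ is a convex quadratic with Hessian $Q$, the function $G$ is continuous, $\varphi_j\in C^2$, and $a_j\ne0$. We call a compact set $S\subseteq U$ *$v$-safe* if
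$$\Phi(\xi):=q(\xi)+\operatorname{env}_SG(\xi)+\sum_j\big(\operatorname{env}_{a_j^\top S}\varphi_j\big)(a_j^\top\xi)\ \ge\ v\qquad\text{on }\operatorname{int}\operatorname{conv}S .$$

**Lemma 1 (Weight of a safe set).** *Let each $\kappa_j$ be zero or a positive lower bound for $\varphi_j''$ on $a_j^\top U$. Assume that $K=Q+\sum_j\kappa_ja_ja_j^\top$ is positive definite. Then every $v$-safe set $S$ satisfies*
$$\int_Se^{-(F-v)/T}\,d\xi\ \le\ \frac{(2\pi T)^{d/2}}{\sqrt{\det K}}\qquad\text{for all }T>0.\tag{2}$$
*If $S$ has positive measure, there is a point $z$ with $F(\xi)-v\ge\frac12\|\xi-z\|_Q^2$ on $S$.*

*Proof.* We may assume that $S$ has positive measure. The function $\Phi$ is convex and lower semicontinuous on the compact set $\operatorname{conv}S$. It is therefore continuous along segments, so $\Phi\ge v$ holds on the boundary too. Let $z$ be a minimizer of $\Phi$.

Interior points of $\operatorname{conv}S$ are mapped by $a_j^\top$ to interior points of $\operatorname{conv}(a_j^\top S)$. By the sum and chain rules [17, Theorems 23.8 and 23.9], the summands of $\Phi$ have subgradients at $z$ that add up to zero. Let $\ell_j$ be the corresponding supporting line of the $j$th envelope, and put $g_j=\varphi_j-\ell_j$. Then $g_j\ge0$ on $a_j^\top S$. Adding the supporting inequalities gives
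$$F(\xi)-v\ \ge\ \tfrac12\|\xi-z\|_Q^2+\sum_jg_j(a_j^\top\xi)\qquad(\xi\in S).\tag{3}$$
This proves the last claim.

Drop the terms with $\kappa_j=0$ from (3). For the other terms, let $h_j=e^{-g_j/T}$ on $\{t\in a_j^\top U:g_j(t)\ge0\}$, and let $h_j=0$ elsewhere. On either side of the minimizer of $g_j$, the set $\{0\le g_j\le\sigma\}$ is an interval of length at most $\sqrt{2\sigma/\kappa_j}$. Hence $h_j^*(t)\le e^{-\kappa_jt^2/(2T)}$ almost everywhere.

Writing $Q$ as a sum of rank-one matrices expresses $e^{-\|\xi-z\|_Q^2/(2T)}$ as a product of shifted univariate Gaussians. Their rearrangements are the centered Gaussians. The rearrangement inequality thus bounds the integral in (2) by $\int e^{-\|\xi\|_K^2/(2T)}d\xi$, which is the right-hand side of (2). ∎

To apply the lemma, we extend each feasible point of (P) to the PWL formulation and follow it to a leaf. We call these points *tracked*.

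**Remark 2.** Let (P) be in objective form with $q$ convex, and let $U\subseteq\Omega_0$. Fix a leaf of a free tree that proves $v$. Let $S$ be the closure of the set of $x\in U$ for which the point with $y_j=f_j(x_{i_j})$ reaches this leaf. Then $S$ is $v$-safe for $G=\sum_jf_j$, without terms $\varphi_j$.

Indeed, take a convex combination of these tracked points and set $X=xx^\top$. By (R1), the result belongs to the relaxation of the leaf, so its objective value exceeds $v$. Passing to the closure does not change an envelope in the interior of its domain.

### 3.2. Termwise Trees

Let $c$ be convex and let $w^\star=(x^\star,y^\star)$ be optimal for (P). Let $L$ be an affine subspace through $w^\star$ that lies in $\Omega$ near $w^\star$. If $\Omega$ is mixed-integer linear, one may fix the integer variables and take the affine hull of the smallest face containing $w^\star$. This case includes models in which the squares are among the $f_j$.

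We ignore constraints for which $(x_{i_j},y_j)$ is constant on $L$. An equation $y_j=f_j(x_{i_j})$ counts as one constraint with one block. Put $t_j^\star=x^\star_{i_j}$. The first nondegeneracy assumption is the following.

- **(N1)** The remaining constraints are active at $w^\star$, and the functions $e_j=y_j-f_j(t_j^\star)-f_j'(t_j^\star)(x_{i_j}-t_j^\star)$ are linearly independent on $L$.

Complete the $e_j$ to affine coordinates $(\xi,e)$ on $L$ with origin $w^\star$, where $\xi\in\mathbb R^d$. By the implicit function theorem, the points at which these constraints are tight form a manifold with $e=O(\|\xi\|^2)$. Optimality therefore excludes a term of $c$ that is linear in $\xi$, and we can write
$$x_{i_j}=t_j^\star+a_j^\top\xi+b_j^\top e,\qquad c=c^\star+\lambda^\top e+\tfrac12\xi^\top Q\xi+O(\|e\|\|\xi\|+\|e\|^2).$$
The $\lambda_j$ are the Lagrange multipliers. We assume in addition:

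- **(N2)** All $a_j$ are nonzero.
- **(N3)** The reduced Hessian $H=Q+\sum_j\lambda_jf_j''(t_j^\star)\,a_ja_j^\top$ is positive definite.

Define
$$H_+=Q+\sum_j\max\{\lambda_jf_j''(t_j^\star),0\}\,a_ja_j^\top,\qquad\Delta=\sqrt{\frac{\det H_+}{\det H}} .$$

**Theorem 3 (Determinant law).** *Under these assumptions there is $\gamma_0>0$, depending only on the instance, with the following property. For every PWL formulation, every termwise tree with gap at most $\gamma_0$ has at least $\Delta$ leaves.*

The proof magnifies a neighborhood of $w^\star$. In the limit, the leaves become safe sets for the quadratic model of the Lagrangian, and Lemma 1 applies. The details are in Appendix A.1.

If the concave part $H_+-H$ has $k$ eigenvalues of size at least $\nu$ relative to $H$, then $\Delta\ge(1+\nu)^{k/2}$. Thus even mild concavity in many directions forces an exponential tree, although the optimum is strict.

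### 3.3. Free Trees

**Theorem 4 (General disjunctions).** *Let (P) be in objective form with $q$ convex and $\dim\Omega_0=d\ge1$. Suppose that $F$ has a unique minimizer, which lies in the relative interior of $\Omega_0$. Let $Q$ and $H$ be the Hessians of $q$ and $F$ there, restricted to the affine hull of $\Omega_0$. Assume that $0\prec H\preceq\theta^2Q$ with $0<\theta<1$, and put $\Delta_0=\sqrt{\det Q/\det H}$.*

*Let $N(\gamma)$ be the least number of leaves of a free tree with gap $\gamma$, over all PWL formulations. Then*
$$\liminf_{\gamma\to0}\frac{N(\gamma)}{\ln(1/\gamma)}\ \ge\ \frac{1-\theta}{2}\,d\,\Delta_0 .$$
*If the node relaxations imply $\hat q\ge q(x)$, then, with an absolute constant $C$,*
$$\limsup_{\gamma\to0}\frac{N(\gamma)}{\ln(1/\gamma)}\ \le\ C\,d^2\,\Delta_0\ln(2d\Delta_0).$$

Both bounds reduce to covering a punctured neighborhood of the minimizer by ellipsoids; see Appendix A.2. The upper bound shows that the determinant ratio is the right quantity for free trees. It is not an algorithm, since verifying a disjunction is not charged.

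## 4. Comparison of Relaxation Techniques

### 4.1. An Exponential Separation

**Corollary 5.** *Consider*
$$\min_{x\in[-\pi,\pi]^n}\ \tfrac12x^\top Qx+b^\top x+\sum_{i=1}^n\cos x_i,$$
*where $I\prec Q\prec2I$ and the minimizer lies in $(-\frac12,\frac12)^n$. These conditions define a nonempty open set of data. Let $v=c^\star-2n\varepsilon$.*

*(a) If $R$ includes $X\succeq xx^\top$, or if $Q$ is diagonal, the uniform PARA relaxation proves $v$ at the root.*

*(b) For every $R$, every PWL formulation and every $\varepsilon\le10^{-3}$, a free tree proving $v$ has at least $e^{0.06n}$ leaves. For sufficiently small $\varepsilon$, it has at least $\frac n{16}(4/3)^{n/2}\ln(1/\varepsilon)$ leaves.*

*Proof.* We have $\nabla^2F\succeq Q-I\succ0$, so the minimizer $x^\star$ is unique and continuous in the data. It is $0$ for $b=0$.

(a) Here $\beta_j=-1$, and (1) gives
$$\hat c\ \ge\ F(x)-\tfrac14n\varepsilon+\tfrac12\langle Q-I,\,X-xx^\top\rangle\ >\ v .$$

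(b) On $U=x^\star+[-\frac12,\frac12]^n$ we have $\cos x_i\ge\frac12$, and hence $\nabla^2F\preceq\frac34Q$. Using Remark 2, we sum (2) over the leaves with $T=0.03$. The number of leaves is at least
$$e^{-2n\varepsilon/T}\,(4/3)^{n/2}\;\mathbb P\big(\zeta\in[-\tfrac12,\tfrac12]^n\big),\qquad\zeta\sim\mathcal N(0,\,0.04\,Q^{-1}).$$
Increasing the covariance of a centered Gaussian cannot increase the probability of a symmetric convex set [2]. Comparing with $0.04\,I$ shows that the probability is at least $0.987^n$. The first claim follows from $-\frac1{15}+\frac12\ln\frac43+\ln0.987>0.06$. The second follows from Theorem 4 with $\theta=\sqrt3/2$. ∎

These problems are convex, although their cosine terms are not. PARA retains the cancellation between the terms because they share the variables $X_{ii}$. A PWL formulation loses it, and recovering it by branching is exponentially expensive.

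### 4.2. Simulation in Both Directions

From now on, each $f_j$ is one of $\pm\sin,\pm\cos,\pm\exp,\pm\ln$. There are $s$ trigonometric functions and $r=m-s$ others, and $0<\varepsilon\le1$. Constants depend only on which function–domain pairs occur.

A relaxation has *margin* $\varepsilon$ if its parabolas or linear pieces lie below $f_j-\varepsilon$. Some margin is needed in a comparison, since a relaxation can be exact by accident. We begin with two lemmas.

**Lemma 6 (One cut per constraint).** *Suppose that $\hat c>v$ on the part of $R(B)$ that satisfies finitely many inequalities $\hat p_{jk}\le y_j$. Then for each $j$ there is a convex combination $p_j$ of the $p_{jk}$ such that the $m$ inequalities $\hat p_j\le y_j$ suffice.*

*Proof.* On the compact convex set $R(B)\cap\{\hat c\le v\}$, the maximum of the affine functions $\hat p_{jk}-y_j$ is positive. By the minimax theorem, one convex combination of these functions is positive on the whole set. Normalize its weights separately for each $j$. If all weights for some $j$ vanish, choose any $p_{jk}$. ∎

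**Lemma 7 (Bisection).** *Let $p$ be a polynomial of degree at most two such that $g=f_j-\varepsilon-p\ge0$ on a subinterval of $\mathcal D_j$. Starting from that subinterval, halve every interval $I$ until*
$$M|I|^2\le\varepsilon+\min_Ig.\tag{4}$$
*This produces at most $C\varepsilon^{-1/4}$ intervals. It produces at most $C\varepsilon^{-1/6}$ if $p$ is affine or $f_j$ is not trigonometric. The constant does not depend on $p$ or on the subinterval.*

*Proof.* Split $\mathcal D_j$ into finitely many intervals, on each of which some derivative $f_j^{(i)}$ with $i>\deg p$ is bounded away from zero. For $\pm\exp$ and $\pm\ln$, take $i=3$. For trigonometric functions, take $i\in\{3,4\}$, or $i\in\{2,3\}$ if $p$ is affine. Accordingly, put $k=4$ for trigonometric $f_j$ and nonaffine $p$, and put $k=3$ otherwise.

On each of these intervals, Rolle's theorem shows that $\{0\le g\le\sigma\}$ has boundedly many components. On a component of length $\ell$, the $i$th finite difference of $g$ with step $\ell/i$ has absolute value at most $2^i\sigma$ and at least $\ell^i/C$. Hence $\ell\le C\sigma^{1/k}$ for $\sigma\le M|\mathcal D_j|^2$.

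An interval of length $w$ is halved only if $Mw^2>\varepsilon$ and it meets $\{0\le g\le Mw^2\}$. There are at most $Cw^{2/k-1}$ such intervals. Summing over the dyadic lengths $w>\sqrt{\varepsilon/M}$ gives $C\varepsilon^{1/k-1/2}$. ∎

**Theorem 8 (Simulation).** *Let $\Omega$, $c$, $R$ and $v$ be arbitrary.*

*(a) Suppose that a box tree with $N$ leaves proves $v$ for a PARA relaxation with margin $\varepsilon$. Then a box tree with at most $C^m\varepsilon^{-s/4-r/6}N$ leaves proves $v$ for the uniform PWL relaxation. This holds for both the incremental and the logarithmic formulation.*

*(b) Suppose that a box tree with $N$ leaves proves $v$ for an incremental or logarithmic PWL relaxation with margin $\varepsilon$. Then a box tree with at most $C^m\varepsilon^{-s/6}N$ leaves proves $v$ for the uniform PARA relaxation.*

*Proof.* In both parts, we reproduce the boxes of the given tree by branching on $x$. At each leaf, Lemma 6 yields one cut per constraint. We then subdivide for one constraint after the other until these cuts are implied. By (R2), all new leaves are pruned. It remains to count the intervals for a single function $f=f_j$. We omit indices.

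(a) The cut comes from a parabola $p$ with $g=f-\varepsilon-p\ge0$ on $\mathcal D$. Apply Lemma 7 to $\mathcal D$. No mesh interval is halved, so binary variables realize the bisection in both formulations.

On a final interval $I$ we have $|f-\operatorname{sec}_If|\le M|I|^2/8$. The PWL function, and hence $y$, is therefore at least $\operatorname{sec}_If-3M|I|^2/8$. By (R3), the value $\hat p$ lies between $p(x)$ and $\operatorname{sec}_Ip(x)$. Together with (4), this gives
$$\hat p\ \le\ \max\{f(x),\operatorname{sec}_If(x)\}-\varepsilon-\min_Ig\ \le\ y+\tfrac12M|I|^2-\varepsilon-\min_Ig\ \le\ y .$$

(b) Now $p$ is affine, and $g=f-\varepsilon-p\ge0$ on the range $[l,u]$ of $x$ at the leaf. There are three cases.

If $f$ is trigonometric, apply Lemma 7 to $[l,u]$. On each of the at most $C\varepsilon^{-1/6}$ intervals, (1), (R3) and (4) give
$$y\ge f(x)-\varepsilon/4-M|I|^2/8\ge p(x).$$

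If $f$ is $\exp$ or $-\ln$, then $\beta>0$, and (1) implies the cut without branching.

Otherwise $f''\le-\kappa<0$ on $\mathcal D$, so $g(x)\ge\frac\kappa2(x-l)(u-x)$. Divide $[l,u]$ into $\lceil2M/\kappa\rceil$ equal parts. On each part $[l',u']$ we have
$$M(x-l')(u'-x)\le\kappa(x-l)(u-x).$$
Thus (1) and (R3) give $y\ge f(x)-\varepsilon/4-g(x)\ge p(x)$. ∎

### 4.3. Sharpness of the Exponents

**Theorem 9 (Sharpness).** *The following statements hold for all sufficiently small $\varepsilon$, with instances that do not depend on $\varepsilon$.*

*(a) Suppose that every trigonometric $f_j$ attains the value $1$ on $\mathcal D_j$. There is an instance on which the uniform PARA relaxation, lowered by $\varepsilon$, proves $v=c^\star-2m\varepsilon$ at the root. For every PWL formulation, a termwise tree proving $v$ has at least $C^{-m}\varepsilon^{-s/4-r/6}$ leaves. If $r=0$, this also holds for free trees.*

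*(b) Suppose that $s\ge1$ and every trigonometric $f_j$ has a zero in the interior of $\mathcal D_j$. There is an instance on which the uniform incremental PWL relaxation, lowered by $\varepsilon$, proves $v=c^\star-2s\varepsilon$ with $s+1$ leaves. For every PARA relaxation, a box tree proving $v$ has at least $C^{-s}\varepsilon^{-s/6}$ leaves.*

*Proof.* In both instances, constraint $j$ has its own variable $x_j$, and $y$ ranges over a large box.

(a) Let $\tau_j$ minimize $f_j''$ on $\mathcal D_j$, and let $p_j$ be the second-order Taylor polynomial of $f_j$ at $\tau_j$. Then $p_j''=\beta_j\neq0$ and
$$0\le f_j(t)-p_j(t)\le C|t-\tau_j|^{k_j}.$$
Here $k_j=4$ in the trigonometric case, where $f_j'''(\tau_j)=0$, and $k_j=3$ otherwise. Minimize $\sum_j(y_j-p_j(x_j))$ with $x\in\prod_j\mathcal D_j$, so that $c^\star=0$. The terms $X_{jj}$ in the objective cancel those in (1). Hence the lowered PARA relaxation gives $\hat c\ge-\frac54m\varepsilon>v$.

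Choose an interval $U_j\subseteq\mathcal D_j$ of positive length that contains $\tau_j$, and on which $f_j$ or $-p_j$ has second derivative at least $|\beta_j|/2$. Track the points of $U=\prod_jU_j$ through a termwise tree.

We claim that each leaf gives a $v$-safe set for the $2m$ univariate functions $f_j$ and $-p_j$. Indeed, given $x$, we may choose a convex combination of tracked points separately in each block. We may also take for $X$ the second-moment matrix of independent random variables with means $x_j$, supported on the tracked values. By (R1) and convexity, the resulting point lies in the relaxation of the leaf.

Summing (2) with $T=\varepsilon$ shows that the number of leaves is at least
$$e^{-2m}\prod_j\sqrt{\frac{|\beta_j|}{4\pi\varepsilon}}\int_{U_j}e^{-C|t-\tau_j|^{k_j}/\varepsilon}\,dt\ \ge\ C^{-m}\prod_j\varepsilon^{1/k_j-1/2}.$$
If $r=0$, then $-\sum_jp_j$ is convex with Hessian $I$. Remark 2 then gives the same estimate for free trees.

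(b) The nontrigonometric constraints play no role, and we fix their variables. After a translation and possibly a reflection, each remaining function is $-\sin$ on a domain containing $[-\rho,\rho]$ for some $\rho>0$. Minimize $\sum_j(y_j+x_j)$ subject to $x_j\ge0$. With $g(t)=t-\sin t$, this is the minimization of $\sum_jg(x_j)$, so $c^\star=0$.

For PWL, branch once for each $j$ at the largest negative breakpoint. Each left child is infeasible. On the remaining range, $g\ge-h^3/6\ge-\varepsilon/4$. Hence $\hat c\ge-\frac32s\varepsilon>v$ at the last leaf.

For PARA, put $\delta=\varepsilon^{1/3}$. Suppose that a leaf meets $[0,\delta]^s$ in a box with center $x$ and side lengths $w_j$. The uniform distribution on the vertices of this box gives a point of $R(B)$ with $X_{jj}-x_j^2=V_j:=w_j^2/4$. By (R1), we are free to choose $y$.

Let $\zeta_j$ be the random variable with mean $x_j$ that takes the two values $-\rho$ and $x_j+V_j/(x_j+\rho)$. Its variance is $V_j$. For small $\varepsilon$, its second value is at most $2\delta$, and its first has probability at least $V_j/(4\rho^2)$.

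Set $y_j=\mathbb Ef_j(\zeta_j)$. Every globally valid parabola satisfies $\hat p=\mathbb Ep(\zeta_j)\le y_j$. The point therefore lies in the relaxation of the leaf, and
$$-2s\varepsilon<\sum_j\mathbb Eg(\zeta_j)\le\tfrac43s\varepsilon-\frac{|g(-\rho)|}{16\rho^2}\sum_jw_j^2 .$$
By the inequality of arithmetic and geometric means, $\prod_jw_j\le(C\varepsilon)^{s/2}$. Covering $[0,\delta]^s$ thus takes at least $C^{-s}\varepsilon^{-s/6}$ leaves. ∎

**Remark 10.** The instances of Theorem 9 have degenerate optima, whereas the separation in Corollary 5 holds on an open set. The larger exponent for trigonometric functions comes from the inequality $\cos t\ge1-t^2/2$, which is globally valid and has contact of order four. Part (b) shows the price of global validity. It arises when the parabolas were computed for a larger domain than the current one, as with look-up tables.

## 5. Conclusion

At a nondegenerate optimum, termwise branching on any PWL formulation needs at least $\sqrt{\det H_+/\det H}$ leaves. Neither fewer binary variables nor adaptive breakpoints remove this cost. PARA can avoid it by linking the nonlinear constraints to shared squares. For the functions studied in [11], Theorems 8 and 9 give the exact tolerance exponents of the possible gains under interval branching.

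The lower bounds do not cover cuts that link $y_j$ with $X$. This suggests adding parabolas as cuts to PWL models, since such a hybrid can reproduce the trees of both techniques. It remains open whether the determinant law for general constrained problems survives split cuts that couple many blocks.

## Appendix A. Proofs for the Theorems in Section 3

### A.1. Proof of Theorem 3

Suppose that there is a sequence of formulations and termwise trees with gaps $\gamma\to0$ and fewer than $\Delta$ leaves. Passing to a subsequence, we may assume that all trees have the same number $N$ of leaves. Write $f_j''=f_j''(t_j^\star)$.

*Rescaling.* Put $\rho=\gamma^{1/4}$. Replace $(\xi,e)$ by $(\rho\xi,\rho^2e)$, and let $t_j=(x_{i_j}-t_j^\star)/\rho$. Uniformly on bounded sets,
$$t_j=a_j^\top\xi+\rho\,b_j^\top e,\qquad\frac{c-v}{\rho^2}=\lambda^\top e+\tfrac12\xi^\top Q\xi+o(1).$$
Constraint $j$ is tight on a curve $e_j=\frac12f_j''t_j^2+o(1)$.

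Fix a closed ball $U\subset\mathbb R^d$ centered at $0$. For small $\rho$, the implicit function theorem assigns to each $\xi\in U$ a feasible point at which the nonignored constraints are tight. It satisfies $e_j=\frac12f_j''(a_j^\top\xi)^2+o(1)$, uniformly in $\xi$.

Track these points. The closures of the sets of $\xi$ reaching the individual leaves cover $U$. Along a subsequence, the nonempty ones converge in the Hausdorff metric to at most $N$ compact sets, which still cover $U$. Let $S$ be one of the limits.

*The limit sets are safe.* We show that $S$ is $0$-safe for
$$q(\xi)=\tfrac12\xi^\top Q\xi,\qquad G=0,\qquad\varphi_j(t)=\tfrac12\lambda_jf_j''t^2 .$$
Let $\xi\in\operatorname{int}\operatorname{conv}S$. By (N2), the points $a_j^\top\xi\pm\delta$ lie in $\operatorname{conv}(a_j^\top S)$ for all small $\delta>0$. In the set
$$\operatorname{conv}\{(t,\tfrac12f_j''t^2):t\in a_j^\top S\},$$
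choose two points with these first coordinates that minimize $\lambda_j$ times the second coordinate. Let $\psi_j$ be the affine function whose graph joins them.

Both points are limits of convex combinations of the pairs $(t_j,e_j)$ of tracked points in the corresponding leaf. The segments joining these combinations are graphs of affine functions $\psi_j^\rho\to\psi_j$. For small $\rho$, the linear system
$$e_j=\psi_j^\rho\big(a_j^\top\xi+\rho\,b_j^\top e\big)\qquad\text{for all }j$$
has a solution, and this solution converges to $(\psi_j(a_j^\top\xi))_j$. In particular, each pair $(t_j,e_j)$ eventually lies on its segment.

The point with coordinates $(\xi,e)$ lies in $L$ and tends to $w^\star$, so it belongs to $\Omega$. Its integer variables and ignored constraints agree with those of the tracked points. In each block it extends to a convex combination of tracked points of the leaf. Since the tree is termwise, it satisfies all convex constraints of that leaf. With $X=xx^\top$, it lies in the leaf's relaxation, so $c>v$.

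Letting $\rho\to0$ gives
$$0\le q(\xi)+\sum_j\lambda_j\psi_j(a_j^\top\xi)=q(\xi)+\sum_j\tfrac12\sum_\pm\big(\operatorname{env}_{a_j^\top S}\varphi_j\big)(a_j^\top\xi\pm\delta).$$
Convex functions are continuous in the interior of their domains. Letting $\delta\to0$ therefore shows that $S$ is $0$-safe.

*Counting.* Apply Lemma 1 with $\kappa_j=\max\{\lambda_jf_j'',0\}$ and $T=1$. Then $K=H_+$ and $F(\xi)=\frac12\|\xi\|_H^2$, so
$$\int_Ue^{-\|\xi\|_H^2/2}\,d\xi\ \le\ N\,\frac{(2\pi)^{d/2}}{\sqrt{\det H_+}} .$$
The ball $U$ was arbitrary. Hence $N\ge\Delta$, a contradiction. ∎

### A.2. Proof of Theorem 4

We use coordinates $\xi\in\mathbb R^d$ on the affine hull of $\Omega_0$, with the minimizer at the origin. For $A\succ0$, let $\mu_A$ be the measure with density $\|\xi\|_A^{-d}$. If $\omega_d$ denotes the area of the unit sphere, then
$$\mu_A\{r_1\le\|\xi\|_A\le r_2\}=\frac{\omega_d\ln(r_2/r_1)}{\sqrt{\det A}}.\tag{5}$$

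*Lower bound.* Fix $\eta>0$ such that $\theta'=\theta\sqrt{1+\eta}<1$, and put $A=(1+\eta)H$. By Taylor's theorem, there are constants $C_0,r_0>0$ such that
$$F(\xi)-v\le\tfrac12\|\xi\|_A^2\qquad\text{whenever }C_0\sqrt\gamma\le\|\xi\|_A\le r_0 .$$
By Remark 2 and the last claim of Lemma 1, this shell is covered, up to a null set, by one set
$$E_z=\{\xi:\|\xi-z\|_Q\le\|\xi\|_A\}$$
per leaf. The set $E_0$ is a point, so let $z\ne0$.

Write $\xi=z+\varrho u$ with $\|u\|_Q=1$. The map $\varrho\mapsto\|z+\varrho u\|_A$ is $\theta'$-Lipschitz. Hence the ray meets $E_z$ in an interval $[0,\bar\varrho]$ with $\|z+\bar\varrho u\|_A=\bar\varrho$. For $\varrho=t\bar\varrho$ with $t\in[0,1]$, we get $\|\xi\|_A\ge\bar\varrho\,(1-\theta'+\theta't)$. In polar coordinates,
$$\mu_A(E_z)\le\frac{\omega_d}{\sqrt{\det Q}}\int_0^1\frac{t^{d-1}\,dt}{(1-\theta'+\theta't)^d}\le\frac{\omega_d}{\sqrt{\det Q}}\cdot\frac1{d(1-\theta')} .$$
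The last step uses the substitution $t\mapsto t/(1-\theta'+\theta't)$. Comparing with (5), and letting first $\gamma\to0$ and then $\eta\to0$, proves the lower bound.

*Upper bound.* It suffices to find a small set $Z$ such that every $\xi\in\Omega_0$ has a point $z\in Z$ with
$$\tfrac12\|\xi-z\|_Q^2\le F(\xi)-c^\star+\tfrac12\gamma.\tag{6}$$
To see this, let $\ell_z$ be the tangent plane of $q$ at $z$, and take a PWL relaxation with error at most $\gamma/(4m)$ per constraint. By (6), each of its feasible points satisfies
$$\ell_z(\xi)+\sum_jy_j\ge c^\star-\tfrac34\gamma$$
for some $z\in Z$. This is a valid disjunction. All its children are pruned, because $\hat q\ge q\ge\ell_z$.

Put $A=(1-\frac1{2d})H$ and $\Delta_1=\sqrt{\det Q/\det A}\le2\Delta_0$. Near the origin we have $F-c^\star\ge\frac12\|\xi\|_A^2$. Outside that neighborhood, $F-c^\star$ is bounded away from zero, so a number of points independent of $\gamma$ suffices there. The point $z=0$ serves all $\xi$ with $\|\xi\|_Q^2\le\gamma$. For the remaining $\xi$, it is enough that $Z$ meets
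$$B_\xi=\{z:\|\xi-z\|_Q\le\|\xi\|_A\}.$$

Let $W=(A^{-1}-Q^{-1})^{-1}$, $P=Q+W$ and $z_\xi=P^{-1}Q\xi$. Completing the square gives
$$\|\xi-z\|_Q^2+\|z\|_W^2=\|\xi\|_A^2+\|z-z_\xi\|_P^2,\qquad\frac{\det P}{\det W}=\Delta_1^2 .$$
Thus $B_\xi=\{z:\|z-z_\xi\|_P\le\|z\|_W\}$, and $z_\xi$ is an interior point.

Write $z=z_\xi+t\bar\varrho u$ with $\|u\|_P=1$, where $t=1$ gives the boundary of $B_\xi$. Since $W\preceq P$, we have $\|z\|_W\le\bar\varrho(2-t)\le\bar\varrho/t$. Consequently,
$$\mu_W(B_\xi)\ge\frac{\omega_d}{\sqrt{\det P}}\int_0^1t^{2d-1}dt=\frac{\omega_d}{2d\,\Delta_1\sqrt{\det W}}.\tag{7}$$

For $z\in B_\xi$ we have $\|\xi\|_Q/(4d)\le\|z\|_Q\le2\|\xi\|_Q$. Moreover, $A\preceq Q\preceq\Delta_1^2A$ and $A\preceq W\preceq2dA$. Hence there is a number $\Lambda\ge1$ with $\Lambda=O(\ln(2d\Delta_0))$ such that
$$1\le\|\xi\|_A\le e^\Lambda\quad\Longrightarrow\quad B_\xi\subseteq\{e^{-\Lambda}\le\|z\|_W\le e^{2\Lambda}\}.$$
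Normalize $\mu_W$ to a probability measure on the latter shell. By (5) and (7), each of these sets $B_\xi$ has probability at least $\alpha=1/(6d\Lambda\Delta_1)$.

The sets $B_\xi$ are balls in the $Q$-norm, a class of VC dimension $d+1$. By the net theorem [13], a set of $O(\frac d\alpha\ln\frac d\alpha)$ points meets every member of probability at least $\alpha$. Here this number is $O(d^2\Lambda\Delta_0\ln(2d\Delta_0))$.

Finally, $B_{t\xi}=tB_\xi$ for $t>0$. Therefore $\ln(1/\gamma)/(2\Lambda)+O(1)$ scaled copies of this point set serve all remaining $\xi$. This proves the upper bound. ∎
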